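\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCI}{\mathcal{ALCI}}
\newcommand{\UCQ}{\mathrm{UCQ}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\Col}{\mathsf{Col}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\vw}{\mathrm{vw}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\eps}{\varepsilon}

\title{Beyond Cliquewidth: View Width and\\ Subexponential Ontology-Mediated Querying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
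\maketitle

\begin{abstract}
We ask which restrictions on the structure of the data remove the coNP-hardness of ontology-mediated queries (OMQs) that combine an $\ALCI$ ontology with a union of conjunctive queries (UCQ). The answer is given by a new measure, \emph{view width}: the largest treewidth of a bounded-degree graph that a UCQ of bounded size can define in a database whose constants are suitably labelled. On a class of subpolynomial view width, every such OMQ can be evaluated in time $2^{O(|\D|^\eps)}$ for every $\eps>0$, and no decomposition needs to be given. For classes that use finitely many role names and are closed under changing concept facts, this condition is also necessary, and some OMQ is coNP-hard under non-uniform reductions exactly when view width grows polynomially. The two necessity statements assume that 3-colourability of $k$-vertex graphs needs circuits of size $2^{k^{\Omega(1)}}$. The classes may be dense and need not be closed under substructures.
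\end{abstract}

\section{Introduction}

An ontology-mediated query (OMQ) consists of a database query and an ontology that supplies background knowledge. When the ontology is written in an expressive description logic such as $\ALC$ or $\ALCI$, evaluating a fixed OMQ can be coNP-hard. Much is known about which \emph{OMQs} are hard, through their connection to constraint satisfaction \cite{BCLW}. Much less is known about which \emph{databases} make them hard. Lutz, Sabellek and Schulze \cite{LSS} analyse evaluation on databases of bounded cliquewidth, which they single out as the largest classes known to be tractable for $\ALCI$ with unions of conjunctive queries (UCQs). They also note the absence of a converse that would derive hardness from large cliquewidth.

Our aim is to find the measure for which a converse holds. Consider the following way to make a database $\D$ hard. Label its constants with concept names so that a small binary UCQ, a \emph{view}, defines a graph of bounded degree and large treewidth. This graph has a large grid minor, and on a grid a fixed OMQ can express an NP-complete problem. We write $\vw_c(\D)$ for the largest treewidth obtainable in this way when both the size of the view and the degree are at most $c$. Our main result says that this is the only source of coNP-hardness.

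More precisely, suppose that $\vw_c(\D)\le n^{o(1)}$ on a class of databases for every fixed $c$, where $n$ is the number of constants. We show that every OMQ from $(\ALCI,\UCQ)$ can then be evaluated on the class in time $2^{O(|\D|^\eps)}$, for every $\eps>0$ (Theorem~\ref{thm:upper}). This needs no complexity assumption, no closure property, and no decomposition of the input.

We obtain a classification for classes that use finitely many role names and are \emph{label-closed}, meaning that membership does not depend on the concept facts. Classes defined by a bound on treewidth or cliquewidth are label-closed. Under a weak form of the non-uniform exponential time hypothesis, the above condition is necessary for such classes. Moreover, some OMQ is coNP-hard under non-uniform reductions if and only if some $\vw_c$ grows polynomially (Theorem~\ref{thm:class}). Figure~\ref{fig:overview} summarises the results. They carry over to monadic disjunctive Datalog over schemas of any arity, and the upper bound therefore covers every constraint satisfaction problem with a fixed finite template.

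\begin{figure}[t]
\centering
\begin{tabular}{|l||c|c|}
\hline
View width of the class & All OMQs in time $2^{O(|\D|^\eps)}$ & Some OMQ coNP-hard\\ \hline\hline
subpolynomial & yes & no$^*$\\ \hline
polynomial & no$^*$ & yes\\ \hline
neither & no$^*$ & no$^*$\\ \hline
\end{tabular}
\caption{Results for $(\ALCI,\UCQ)$ on label-closed classes with finitely many role names. The time bound is for every $\eps>0$, and reductions are non-uniform. Starred entries assume $(*)$ from Section~\ref{sec:lower}.}
\label{fig:overview}
\end{figure}

The easy side of the classification is subexponential time and not polynomial time. Under the same hypothesis this cannot be avoided, since there are label-closed classes on which evaluation is neither polynomial nor coNP-hard. The easy side includes all classes of cliquewidth $n^{o(1)}$. It also includes natural classes of cliquewidth $\Omega(\sqrt n)$, so cliquewidth is not the right measure. The constants in our algorithm are very large, and we make no claim of practicality.

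Nearly all of the work lies in the upper bound. Refuting an answer amounts to colouring the constants while avoiding certain small partial colourings, called \emph{nogoods}. We add smaller nogoods, without losing a given solution, until the minimal nogoods form a sparse hypergraph. If all nogoods have size two, a smaller nogood merely forbids one colour at one constant. Cyclic queries lead to larger nogoods, and then the added ones are new constraints that could be harder than the original ones. We prevent this by keeping them definable by views: each round of additions is a threshold vote among a constant number of sets, and these sets can serve as labels. We then show that the dependencies between the additions have small treewidth, so that an algorithm has to guess only a few of them at a time.

\smallskip
\noindent{\bf Related Work.}
Monadic second-order logic is tractable on bounded cliquewidth \cite{CMR}. Hardness on classes of sufficiently large treewidth was proved by Kreutzer and Tazari \cite{KT} and by Ganian et al.\ \cite{GHLORS}, in both cases for classes closed under subgraphs. We follow the latter in using labels and a non-uniform assumption. Structural restrictions of constraint satisfaction were studied by Grohe \cite{Grohe} and Marx \cite{Marx} with the template as part of the input, and by Chandrasekaran, Srebro and Harsha \cite{CSH} with a bounded domain and a separate constraint on each edge. Treewidth governs all of these settings. A fixed OMQ cannot address individual edges of a dense database, which is why our boundary is different. For binary constraints, mim-width gives tractable classes beyond cliquewidth \cite{BTV}, but see Example~\ref{ex:orders}.

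Closest in spirit is the work of Chudnovsky, E~S and Lokshtanov \cite{CEL}. They show that a hereditary graph class has polylogarithmic tree-independence number if its treewidth is polynomial in the clique number and $\log n$. Like them, we sample paths from a distribution of low congestion to obtain a sparse graph of large treewidth. Their result concerns graphs without large induced bicliques, whereas we must handle bicliques and constraints of any arity. Subexponential time in our sense also appears in \cite{CCFL}. The decompositions that Dreier, M\"ahlmann and Toru\'nczyk \cite{DMT} use for first-order model checking share with ours a constant number of stages that are encoded by unary predicates and depend locally on few parameters. We further borrow the idea of small fingerprints from hypergraph containers \cite{BMS,ST}, the use of $\eps$-nets \cite{HW} with boosting \cite{Freund} from sample compression \cite{MY}, and the choice of a radius of slow growth from \cite{LR}.

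\section{Preliminaries}

\noindent{\bf Ontology-Mediated Querying.}
We use the definitions of \cite{LSS}. A \emph{database} $\D$ is a finite set of concept facts $A(a)$ and role facts $R(a,b)$. Its set of constants is $\adom(\D)$, and $n$ always denotes $|\adom(\D)|$. An OMQ from $(\ALCI,\UCQ)$ is a pair $Q=(\mathcal O,q)$ of an $\ALCI$ ontology and a UCQ. We write $\D\models Q(\bar a)$ if $q(\bar a)$ holds in every model of $\mathcal O$ and $\D$. To \emph{evaluate} $Q$ is to decide this, given $\D$ and $\bar a$. The OMQ is fixed, so we are concerned with data complexity. A \emph{match} of a conjunctive query (CQ) is a homomorphism from it to the database.

Every OMQ from $(\ALCI,\UCQ)$ is equivalent to a monadic disjunctive Datalog program \cite{BCLW}. We use this result in the following form, obtained by taking sets of intensional predicates as colours and marking the entries of $\bar a$ in $\D$ with fresh concept names. There are a finite set $\Col$ and a finite set of \emph{patterns} $(p,\alpha)$, with $p$ a Boolean CQ and $\alpha:\mathsf{var}(p)\to\Col$, such that $\D\not\models Q(\bar a)$ if and only if $\D$ has a \emph{solution}. A solution is a colouring $\beta:\adom(\D)\to\Col$ such that $\beta\circ\eta\neq\alpha$ for every pattern $(p,\alpha)$ and every match $\eta$ of $p$.

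\smallskip
\noindent{\bf Treewidth.}
We need three facts. First, the $k\times k$ grid has treewidth $k$ for $k\ge2$. Second, for every graph $G$ and vertex set $X$, one can delete at most $\tw(G)+1$ vertices so that each remaining component contains at most $|X|/2$ vertices of $X$. Third, for all large $k$, every graph of treewidth at least $k^{10}$ has the $k\times k$ grid as a minor \cite{CC,CT}.

\smallskip
\noindent{\bf View Width.}
A \emph{relabelling} of $\D$ is a database with the same constants and role facts as $\D$ and arbitrary concept facts. A class is \emph{label-closed} if it contains all relabellings of its members. A \emph{$c$-view} is a UCQ $q(x,y)$ with at most $c$ atoms. In a database $\D'$, it \emph{defines} the graph on $\adom(\D')$ that has an edge $\{a,b\}$ whenever $a\ne b$ and $q(a,b)$ holds in $\D'$. No ontology is involved here. We put
\[
\vw_c(\D)=\max\left\{\tw(F)\;\middle|\;\begin{array}{l}F\text{ has maximum degree at most $c$ and is}\\ \text{defined by a $c$-view in a relabelling of }\D\end{array}\right\}.
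\]
A class $\DD$ of databases has
\begin{itemize}
\item \emph{subpolynomial view width} if, for all $c$ and $\delta>0$, every $\D\in\DD$ with sufficiently many constants satisfies $\vw_c(\D)\le n^\delta$;
\item \emph{polynomial view width} if there are $c$ and $\delta>0$ such that, for all large $s$, some $\D\in\DD$ with at most $s$ constants satisfies $\vw_c(\D)\ge s^\delta$.
\end{itemize}
A class has neither property if members of polynomially large view width occur, but with superpolynomial gaps between their sizes.

\begin{example}\label{ex:orders}
Take the constants $1,\dots,k^2$ and four roles, where $R_1(a,b)$, $R_2(a,b)$, $R_3(a,b)$, $R_4(a,b)$ mean $b\le a+1$, $b\ge a+1$, $b\le a+k$, $b\ge a+k$, respectively. The successor sets of each role form a chain, so no role has an induced matching of size two leading across any cut. This is the kind of property that algorithms for mim-width exploit. However, the view
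\[(R_1(x,y)\wedge R_2(x,y))\vee(R_3(x,y)\wedge R_4(x,y))\]
defines a graph of maximum degree four that contains the $k\times k$ grid. These databases thus have polynomial view width.
\end{example}

\section{Upper Bound and Algorithm}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $Q\in(\ALCI,\UCQ)$ and $\eps>0$, there are $c\in\mathbb N$, $\delta>0$ and a deterministic algorithm that evaluates $Q$ in time $2^{O(|\D|^\eps)}$ on all databases with $\vw_c(\D)\le n^\delta$.
\end{theorem}

Fix $Q$ with its colours and patterns, and let $\eps\le1$. Let $r\ge2$ bound the number of variables in a pattern. We use the constants
\[
h=\lceil 601r^3/\eps\rceil,\qquad \delta=\frac1{7h},\qquad \tau_k=2^rhr^k\quad(1\le k\le r),\qquad t=2h\tau_r .
\]
The constant $c$ is chosen in Lemma~\ref{lem:tame}. Given $\D$, we put
\[
V=\adom(\D)\times\Col,\qquad N=|V|,\qquad m=N^{1/h}.
\]
Constants hidden in $O$-notation depend only on $Q$ and $\eps$. We assume throughout that $n$ is large in terms of $Q$ and $\eps$, since otherwise we can try all colourings.

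\subsection{Nogoods and Votes}

A \emph{system} is a family $\N$ of non-empty subsets of $V$ of size at most $r$, called \emph{nogoods}. A subset of $V$ is \emph{free} if it includes no nogood. We write $\min\N$ for the family of inclusion-minimal nogoods. A \emph{link} is a minimal nogood with at least two elements. The graph $G(\N)$ on $V$ joins two vertices if they lie in a common link. Distances and balls refer to this graph unless stated otherwise.

The initial system $\N_0$ contains the set $\{(\eta(x),\alpha(x))\mid x\in\mathsf{var}(p)\}$ for every pattern $(p,\alpha)$ and every match $\eta$ of $p$. It also contains all pairs $\{(a,i),(a,j)\}$ with $i\neq j$. Viewing colourings as subsets of $V$, the solutions are exactly the free colourings.

Let $\B_1,\dots,\B_t$ be families of non-empty subsets of $V$ that are closed under supersets. Their \emph{vote} is the system of all sets $g$ with $1\le|g|\le r$ that belong to at least $\tau_{|g|}$ of the families. Given a system $\N$, a free set $W$ \emph{blocks} $g$ if $g\cup W$ is not free. For free sets $W_1,\dots,W_t$, called \emph{voters}, let $\N[W_1,\dots,W_t]$ be the vote in which $\B_i$ consists of the sets blocked by $W_i$. The thresholds grow with $|g|$ so that a vote never joins vertices that were not joined before.

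\begin{lemma}\label{lem:vote}
\begin{enumerate}
\item If $g$ is a minimal nogood of the vote of $\B_1,\dots,\B_t$, then fewer than $\tau_{|g|}$ of the $\B_i$ contain a proper subset of $g$. Hence $g$ is a minimal member of some $\B_i$.
\item $\N\subseteq\N[W_1,\dots,W_t]$, and every minimal nogood of $\N[W_1,\dots,W_t]$ is a subset of a minimal nogood of $\N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=|g|$. Point~1 is clear for $k=1$. Otherwise, each of the $k$ maximal proper subsets of $g$ belongs to fewer than $\tau_{k-1}$ families, and $k\tau_{k-1}\le\tau_k$. For Point~2, note that every voter blocks every nogood of $\N$. If $g$ is a minimal set blocked by $W$, take $e\in\min\N$ with $e\subseteq g\cup W$. Then $W$ blocks $g\cap e$, so $g\subseteq e$.
\end{proof}

A list of links of $\N$ is \emph{clean} if the links are pairwise disjoint and their union includes no other minimal nogood of $\N$. Choosing two distinct vertices from each link of a clean list gives a \emph{clean matching} of $\N$. The next lemma is the only place in this section where view width is used. Put $c_0=(8h^2+1)(80r^2h+1)$.

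\begin{lemma}\label{lem:tame}
There is a constant $c$ such that the following holds if $\vw_c(\D)\le n^\delta$. Let $\N_0,\dots,\N_\ell$ be systems with $\ell\le 8h^2$, where each $\N_{j+1}$ has the form $\N_j[W_{j,1},\dots,W_{j,t}]$. Let $F$ be a union of at most $c_0$ matchings, each of which is a clean matching of some $\N_j$. Then $\tw(F)\le m^{1/6}$.
\end{lemma}

\begin{proof}
Let $\varphi_j(v_1,\dots,v_k)$ state that $\{v_1,\dots,v_k\}$ is not free in $\N_j$. We first express $\varphi_{j+1}$ from $\varphi_j$, using $\wedge$, $\vee$, $\exists$ and unary predicates on $V$. A voter $W$ blocks the set of entries of $\bar v$ if and only if
\[
\varphi_j(\bar v)\ \vee\ \exists w_1\cdots w_r\,\bigl(W(w_1)\wedge\dots\wedge W(w_r)\wedge\varphi_j(\bar v,\bar w)\bigr).
\]
The formula $\varphi_{j+1}(\bar v)$ says that some subtuple of $\bar v$ of a length $k\le r$ is blocked by $\tau_k$ voters. Repeated entries do no harm, because $\tau_k$ increases with $k$.

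Next take a clean list of $\N_j$. Sublists of clean lists are clean, so after splitting it into at most $r$ parts we may assume that all its links have the same size $k$. Enumerate each link, starting with the two chosen vertices, and let $U_i$ be the set of $i$-th entries. If $\varphi_j(v_1,\dots,v_k)\wedge\bigwedge_iU_i(v_i)$ holds, then $\{v_1,\dots,v_k\}$ includes a minimal nogood. This nogood is a link on the list, and $(v_1,\dots,v_k)$ is its enumeration. Quantifying $v_3,\dots,v_k$ therefore defines the matching. It follows that $F$ is defined by a positive existential formula of size $O(1)$ built from $\varphi_0$ and unary predicates.

We translate this formula to $\D$ by taking disjunctions over the colours of the variables. Once the colours are fixed, a unary predicate becomes a fresh concept name. An occurrence of $\varphi_0$ becomes a disjunction of equalities and of copies of pattern CQs with renamed variables. Bring the result into disjunctive normal form and eliminate equalities by substitution, dropping the disjuncts that identify the two free variables. This gives a view of size $O(1)$. In a relabelling of $\D$, it defines the projection $F'$ of $F$ to $\adom(\D)$. The degree of $F'$ is at most $c_0|\Col|$, so $\tw(F')\le n^\delta$ for a suitable constant $c$. Replacing each constant in each bag by its $|\Col|$ copies gives $\tw(F)\le|\Col|(n^\delta+1)\le m^{1/6}$.
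\end{proof}

From now on we assume $\vw_c(\D)\le n^\delta$ for this $c$.

\subsection{Sparsification}

The two lemmas of this subsection are existence statements about a fixed solution, and the algorithm never constructs the objects in them. Both are proved in the appendix.

\begin{lemma}\label{lem:sparse}
For every solution $I$, there are $\ell\le 8h^2$ and systems $\N_{j+1}=\N_j[W_{j,1},\dots,W_{j,t}]$ for $0\le j<\ell$ with the following properties. Put $P_j=W_{j,1}\cup\dots\cup W_{j,t}$ for $j<\ell$, and $P_\ell=V$. Then
\begin{enumerate}
\item $I$ is free in $\N_\ell$;
\item for all $j\le\ell$, every ball of radius $3$ in $G(\N_j)$ contains at most $\Delta=m^{22r(r+3)}$ vertices of $P_j$.
\end{enumerate}
\end{lemma}

The voters are in general not subsets of $I$, and a single voter may block subsets of $I$. The proof arranges that no small subset of $I$ is blocked by many of them.

Fix $I$ and the objects of Lemma~\ref{lem:sparse}. The \emph{dependency graph} $\Gamma$ has vertex set $V$. For all $j\le\ell$, it joins each $p\in P_j$ to all other vertices at distance at most $2$ from $p$ in $G(\N_j)$.

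\begin{lemma}\label{lem:tw}
$\tw(\Gamma)+1\le m^{600r^2}$.
\end{lemma}

\subsection{The Algorithm}

The algorithm guesses the part of the votes that concerns a small set $P\subseteq V$. An \emph{advice on $P$} consists of a number $\ell\le8h^2$ and, for all $j<\ell$ and $i\le t$, of a set $W'_{j,i}\subseteq P$ and a family $\Y_{j,i}$ of non-empty subsets of $P$ of size at most $r$. It determines systems $\N'_0,\dots,\N'_\ell$ as follows. We put $\N_0'=\N_0$, and $\N'_{j+1}$ is the vote of the families
\[
\B'_{j,i}=\{g\neq\emptyset\mid g\cup W'_{j,i}\text{ is not free in }\N'_j\text{, or $g$ includes a member of }\Y_{j,i}\}.
\]
The system $\N'_\ell$ is the \emph{result} of the advice. It contains $\N_0$ and is computable in polynomial time.

In the \emph{true advice} on $P$, we take $\ell$ from Lemma~\ref{lem:sparse} and put $W'_{j,i}=W_{j,i}\cap P$. The family $\Y_{j,i}$ consists of the subsets of $P$ of size at most $r$ that $W_{j,i}$ blocks in $\N_j$. By induction on $j$, the true advice satisfies $\N'_j\subseteq\N_j$, and $\N'_j$ can only grow when $P$ grows. In particular, $I$ is free in the result. We say that a set $g$ \emph{crosses} if $g\setminus P$ meets two components of $\Gamma-P$.

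\begin{lemma}\label{lem:cross}
For every $P\subseteq V$, no minimal nogood of the result of the true advice on $P$ crosses.
\end{lemma}

\begin{proof}
Suppose that $e\in\min\N_j$ crosses, and let $k\le j$. By Lemma~\ref{lem:vote}, $e$ is a clique in $G(\N_k)$. A vertex of $P_k$ at distance at most $1$ from $e$ in $G(\N_k)$ is thus equal or $\Gamma$-adjacent to every vertex of $e$. Since $e$ crosses,
\begin{equation}\label{eq:near}
\text{every vertex of $P_k$ at distance at most $1$ from $e$ in $G(\N_k)$ lies in $P$.}
\end{equation}
For $j=\ell$ this gives $e\subseteq P$, which is absurd. So no member of $\min\N_\ell$ crosses.

For $j<\ell$, we claim that $\N_k$ and $\N'_k$ have the same nogoods inside $e\cup P$ for all $k\le j+1$. This is clear for $k=0$. For the step from $k\le j$ to $k+1$, let $W_{k,i}$ block a set $g\subseteq e\cup P$. It suffices to show $g\in\B'_{k,i}$. Take $e^*\in\min\N_k$ with $e^*\subseteq g\cup W_{k,i}$. If $e^*$ meets $e$, then \eqref{eq:near} gives $e^*\subseteq g\cup W'_{k,i}\subseteq e\cup P$, and $e^*\in\N'_k$ by induction. If not, then $e^*\cap g$ is a subset of $P$ blocked by $W_{k,i}$, so it lies in $\Y_{k,i}$. This proves the claim.

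We finally show by induction on $j$ that every crossing member of $\min\N'_j$ belongs to $\min\N_j$; for $j=\ell$ this proves the lemma. The case $j=0$ is trivial. Let $g\in\min\N'_{j+1}$ cross. By Lemma~\ref{lem:vote}, $g$ is minimal in some $\B'_{j,i}$. As $g\not\subseteq P$, it includes no member of $\Y_{j,i}$. So there is $e\in\min\N'_j$ with $e\subseteq g\cup W'_{j,i}$. The set $g\cap e$ is non-empty because $W'_{j,i}$ is free, and minimality gives $g\subseteq e$. Thus $e$ crosses, and $e\in\min\N_j$ by induction. By the claim, $\N_{j+1}$ and $\N'_{j+1}$ agree inside $e$. Hence $g\in\min\N_{j+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K=m^{600r^2}(\log_2n+1)$. The procedure $\mathsf{Solve}(S,\beta,\N)$ receives a non-empty set $S$ of constants, a colouring $\beta$ of some constants outside $S$, and a system $\N$. It tries
\begin{itemize}
\item every advice on a set $P$ with $|P|\le K$ whose result $\N'$ contains $\N$, and
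\item every extension $\beta'$ of $\beta$ to the constants of $S$ that occur in $P$ such that $\beta'$ is free in $\N'$.
\end{itemize}
For each choice, it forms the graph on the remaining constants of $S$ in which two constants are adjacent if they occur in a common link of $\N'$. It accepts if, for some choice, every component $C$ has size at most $|S|/2$ and $\mathsf{Solve}(C,\beta',\N')$ accepts. We show that $\mathsf{Solve}(\adom(\D),\emptyset,\N_0)$ accepts if and only if there is a solution.

If a call accepts, then $\beta$ has an extension to $S$ that is free in $\N$. Indeed, combine $\beta'$ with the extensions that induction provides for the components. A minimal nogood of $\N'$ inside the combined colouring would involve at most one component, which is impossible.

Conversely, let $I$ be a solution. We always colour according to $I$ and use the true advice, enlarging $P$ along each branch of the recursion. In a call for $S$, Lemma~\ref{lem:tw} lets us add at most $m^{600r^2}$ vertices to $P$ so that each component of $\Gamma-P$ contains at most $|S|/2$ of the vertices $(a,I(a))$ with $a\in S$. Let $a$ be a remaining constant, and let $(a,i)$ with $i\neq I(a)$ lie in a link of $\N'$. Neither $\{(a,i)\}$ nor $\{(a,I(a))\}$ is a nogood, so $\{(a,i),(a,I(a))\}$ is a link. By Lemma~\ref{lem:cross}, its two elements lie in the same component of $\Gamma-P$. Applying the lemma again, we see that $(a,I(a))$ and $(b,I(b))$ lie in the same component whenever $a$ and $b$ are adjacent remaining constants. So all components $C$ are small enough. The recursion has at most $\log_2n+1$ levels, so $|P|\le K$ throughout, and the procedure accepts.

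Each call considers $2^{O(K^r\log N)}$ choices and makes at most $n$ recursive calls for each. The total time is $2^{O(K^r\log^2N)}\le2^{O(m^{601r^3})}\le2^{O(n^\eps)}$, plus polynomial time to compute $\N_0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that large view width yields hardness, using the familiar encoding into a grid minor.

\begin{theorem}\label{thm:lower}
For every $c$ and every finite set $\Sigma$ of role names, there is a Boolean OMQ $Q_c\in(\ALC,\UCQ)$ with the following property. Let $k$ be large and let $\D$ be a database with role names from $\Sigma$ and $\vw_c(\D)\ge k^{10}$. Then there are a relabelling $\D_0$ of $\D$ with $O(n)$ concept facts and constants $a_{ij}$, $1\le i,j\le k$, such that for every graph $H$ on $\{1,\dots,k\}$,
\[
\D_0\cup\{\mathsf{Edge}(a_{ij})\mid \{i,j\}\in E(H)\}\models Q_c\quad\text{iff}\quad H\text{ is not 3-colourable.}
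\]
\end{theorem}

\begin{proof}
Let the $c$-view $q$ define, in a relabelling $\D'$ of $\D$, a graph $F$ of degree at most $c$ and treewidth at least $k^{10}$. We may assume that $\D'$ has $O(n)$ concept facts and that the concept names introduced below are fresh. Take a $k\times k$ grid minor of $F$ and pick $a_{ij}$ in the branch set $(i,j)$. By a row or column we mean the union of the corresponding branch sets. Choose $\kappa:\adom(\D)\to\{0,\dots,c^2\}$ such that the neighbours of any one vertex receive distinct values.

To obtain $\D_0$, add to $\D'$ the facts $K_{\kappa(a)}(a)$ for all $a$ and $\mathsf{Diag}(a_{ii})$ for all $i$. For every ordered pair $(a,b)$ of $F$-neighbours, add $S^X_{\kappa(b)}(a)$ if they lie in the same row, and $S^Y_{\kappa(b)}(a)$ if they lie in the same column. The ontology states that $X_1,X_2,X_3$ partition the domain and that $Y_1,Y_2,Y_3$ do so as well. It also contains
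\[
\mathsf{Diag}\sqcap X_p\sqsubseteq Y_p,\qquad \mathsf{Edge}\sqcap X_p\sqsubseteq\neg Y_p\qquad(p=1,2,3).
\]
The UCQ is the union, over $Z\in\{X,Y\}$, $0\le l\le c^2$ and $p\ne p'$, of
\[
\exists x\exists y\,\bigl(q(x,y)\wedge S^Z_l(x)\wedge K_l(y)\wedge Z_p(x)\wedge Z_{p'}(y)\bigr).
\]
In a model where this is false, every row has a single $X$-colour and every column has a single $Y$-colour. Row $i$ and column $i$ have the same colour, and these colours form a proper colouring of $H$. Conversely, given a proper colouring of $H$, colour the rows and columns accordingly and make all other choices of colours arbitrarily. This extends the database to a model. In a match of the UCQ, $x$ and $y$ would be distinct and hence $F$-neighbours. By the choice of $\kappa$, they would share a row if $Z=X$ and a column if $Z=Y$, so their colours would agree. The UCQ is thus false.

It remains to remove the dependence on $q$. Up to renaming concept names and variables, there are finitely many $c$-views over $\Sigma$. Take the union of the above UCQs for all of them, with separate copies of the names $S^Z_l$. The copies that $\D_0$ does not use contribute no match in the model just constructed.
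\end{proof}

For the classification we use the following assumption. It is a weak form of the non-uniform exponential time hypothesis, required at all large input lengths.
\begin{description}
\item[$(*)$] There is $\xi>0$ such that, for all large $k$, every Boolean circuit that decides 3-colourability of $k$-vertex graphs has size at least $2^{k^\xi}$.
\end{description}
We call an OMQ \emph{coNP-hard on $\DD$} if non-3-colourability has a many-one reduction to its evaluation problem that is computed by circuits of polynomial size and produces only databases from $\DD$. Non-uniform reductions are appropriate here because we do not assume that members of $\DD$ can be constructed.

\begin{theorem}\label{thm:class}
Let $\DD$ be a label-closed class of databases over finitely many role names, and assume $(*)$.
\begin{enumerate}
\item Every OMQ from $(\ALCI,\UCQ)$ can be evaluated on $\DD$ in time $2^{O(|\D|^\eps)}$ for every $\eps>0$ if and only if $\DD$ has subpolynomial view width.
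\item Some OMQ from $(\ALCI,\UCQ)$ is coNP-hard on $\DD$ if and only if $\DD$ has polynomial view width.
\end{enumerate}
The `if' directions do not need $(*)$, and both points also hold for $(\ALC,\UCQ)$.
\end{theorem}

\begin{proof}
The `if' direction of Point~1 follows from Theorem~\ref{thm:upper}. For the converse, suppose that $\vw_c(\D)\ge n^\delta$ for members of $\DD$ with arbitrarily large $n$. Apply Theorem~\ref{thm:lower} to them with $k=\lfloor n^{\delta/10}\rfloor$. The resulting databases lie in $\DD$ and have size $O(n^3)$. An algorithm for $Q_c$ with running time $2^{O(|\D|^\eps)}$ thus gives circuits of size $2^{O(n^{3\eps})}$ for 3-colourability on $k$ vertices. For $\eps<\delta\xi/30$, this contradicts $(*)$.

For the `if' direction of Point~2, note that for every large $k$, some member of $\DD$ with $k^{O(1)}$ constants satisfies $\vw_c\ge k^{10}$. We build the database $\D_0$ of Theorem~\ref{thm:lower} into the circuit.

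For the converse, let $Q$ be coNP-hard on $\DD$ through a reduction whose outputs on $k$-vertex graphs have size at most $k^b$. Take $c$ and $\delta$ from Theorem~\ref{thm:upper} for $\eps=\xi/(2b)$. If $\DD$ does not have polynomial view width, then for infinitely many $k$, all members with at most $k^b$ constants satisfy $\vw_c(\D)\le k^{\delta\xi/2}$. Consider an output of the reduction for such a $k$. If $n\le k^{\xi/2}$, we try all colourings. Otherwise $\vw_c(\D)\le n^\delta$ and Theorem~\ref{thm:upper} applies. Both cases take time $2^{O(k^{\xi/2})}$, contradicting $(*)$.
\end{proof}

The proofs use only the description of $Q$ by patterns, and never the arity of the relation symbols. Theorems~\ref{thm:upper} to~\ref{thm:class} therefore hold over any finite relational schema with monadic disjunctive Datalog programs in place of OMQs, where relabelling changes only unary facts. The Boolean programs define the complements of the MMSNP problems of Feder and Vardi \cite{FV,BCLW}.

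\section{Comparison with Cliquewidth}

We first confirm that small cliquewidth is on the easy side of the classification.

\begin{proposition}\label{prop:cw}
If $\D$ has cliquewidth $k$, then $\vw_c(\D)\le3c^3(k+1)^{2c}$.
\end{proposition}

\begin{proof}
Let a $c$-view define a graph $F$ of degree at most $c$ in a relabelling of $\D$. Let $A$ be the set of constants of a subexpression of a $k$-expression for $\D$. Classify matches by their CQ, by the set of variables mapped into $A$, and by the labels that the images of these variables carry in the subexpression. There are at most $c(k+1)^{2c}$ classes. Within a class, the part inside $A$ of one match combines with the part outside $A$ of any other. The edges leaving $A$ that stem from one class thus form a complete bipartite graph, and there are at most $c^2$ of them. In total, at most $b=c^3(k+1)^{2c}$ edges leave $A$.

Now give each node of the expression tree a bag. It contains the ends of all edges of $F$ whose path in the tree visits the node, and a leaf also gets its own constant. This is a tree decomposition with bags of size at most $3b$.
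\end{proof}

The converse fails on a natural class. In a \emph{unit interval database}, the constants are real numbers with distinct fractional parts, and the only role facts are $\mathsf{overlaps}(a,b)$ for $0<|a-b|<1$. Such a database describes events of equal duration. Its cliquewidth can be $\Omega(\sqrt n)$ \cite{GR}.

\begin{proposition}
For every $c$, $\vw_c$ is bounded on unit interval databases.
\end{proposition}

\begin{proof}
Let a $c$-view $q(x,y)$ define a graph $F$ of degree at most $c$. A CQ in which $x$ and $y$ lie in different components defines a Cartesian product, and so contributes a bounded number of edges. In the other CQs we need only consider the component of $x$ and $y$. The image of each of its matches has diameter at most $c$.

Classify these matches by their CQ, the integer parts of their values, and the order type of the fractional parts. These data determine which role atoms hold. Fix a class in which $x$ has a smaller fractional part than $y$; the opposite case is symmetric. Let $\eta_1$ be a match in the class with $\eta_1(x)$ least, and let $\eta_2$ be any match in the class. Put $\eta(z)=\min(\eta_1(z),\eta_2(z))$ if the fractional part of $z$ is at most that of $x$, and $\eta(z)=\eta_2(z)$ otherwise. Then $\eta$ is a match in the same class. So $\eta_1(x)$ is adjacent to every $\eta_2(y)$, and the class contributes at most $c^2$ edges.

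It follows that only boundedly many edges of $F$ pass over any point of the real line. This bounds the pathwidth of $F$.
\end{proof}

We can also see why Theorem~\ref{thm:upper} cannot promise polynomial time. Add isolated constants to the $k\times k$ grid until there are $n=2^{\lceil\log_2k\rceil^2}$ constants, and close the class under relabelling. Its cliquewidth is $O(k)=n^{o(1)}$, so it has subpolynomial view width by Proposition~\ref{prop:cw}. Under $(*)$, no OMQ from $(\ALCI,\UCQ)$ is coNP-hard on it. But $\vw_4\ge k$, so by Theorem~\ref{thm:lower} and $(*)$, evaluating $Q_4$ takes time $2^{k^{\Omega(1)}}$. This is not even quasi-polynomial in $n$.

\section{Conclusion}

Under $(*)$, view width determines on which label-closed classes over finitely many role names $(\ALCI,\UCQ)$ is coNP-hard, and on which it can be evaluated in subexponential time. We leave open an exact condition for polynomial time. In particular, we do not know whether it suffices that $\vw_c$ is bounded for every $c$. Our hard OMQs use unions, and it would be interesting to know whether the boundary is the same for single CQs. Finally, the guarded two-variable fragment can guess binary relations, so our proof does not apply to it in combination with UCQs. Its classification may need a different measure.

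\appendix
\section{Proofs for Section~\ref{sec:upper}}

\subsection{Sampling a Grid}

Both proofs use the following construction. Consider a random object with a \emph{start} and an \emph{end} in $V$ that are independent random variables. Put $\sigma=\lfloor m^{1/5}\rfloor$ and colour the $\sigma\times\sigma$ grid like a chessboard. Independently, choose a start for each black vertex and an end for each white vertex. Then choose an object for each grid edge, independently and conditioned on its start and end. We call the outcome a \emph{grid sample}. The grid edges can be partitioned into four matchings, which we call \emph{batches}. The at most $\sigma^2$ objects of a batch are independent and have the original distribution.

\begin{lemma}\label{lem:grid}
Suppose that each object of a grid sample comes with a connected graph containing its start and end, and that each vertex of $V$ lies in $O(1)$ of these graphs. Then their union $F$ satisfies $\tw(F)>m^{1/6}$.
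\end{lemma}

\begin{proof}
For a grid vertex $x$, let $F_x$ be the union of the graphs of the edges at $x$. It is connected, and it meets $F_y$ for every neighbour $y$ of $x$. In a tree decomposition of $F$, replace each bag by the set of all $x$ such that $F_x$ meets the bag. This gives a tree decomposition of the grid and increases bag sizes by a factor of $O(1)$. Hence $\tw(F)=\Omega(\sigma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}

We begin with a measure of density. Give each link $e$ the \emph{length} $r+1-|e|$, so that smaller links are longer. A \emph{walk} is a sequence $v_0,e_1,v_1,\dots,e_k,v_k$, where $v_{i-1}$ and $v_i$ are distinct elements of the link $e_i$. Its length is the sum of the lengths of its links. Given a set of links, let $B_i(w)$ be the set of vertices reachable from $w$ by walks of length at most $i$ that use only these links. Put
\[
\psi_d=\max\{\,|B_i(w)|\cdot|B_j(w)|\;:\;w\in V,\ i+j=d\,\}.
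\]
For a system $\N$, we write $\psi_d(\N)$ when all its links are used, and we put $\Psi(\N)=\max_{d\ge0}\psi_d(\N)\,m^{-d}$.

In the next two lemmas, $\N$ is a system obtained from $\N_0$ by at most $8h^2$ votes, $I$ is free in $\N$, and $\Psi(\N)>m^2$. Let $d$ attain the maximum, and put $M=\psi_d(\N)$. Since $\psi_0=1$ and $\psi_d\le N^2=m^{2h}$, we have
\begin{equation}\label{eq:d}
1\le d<2h,\qquad M>m^3,\qquad \psi_{d-1}(\N)\le M/m,\qquad \psi_{d+20r}(\N)\le m^{20r}M .
\end{equation}
A link is \emph{intact} under a free set $W$ if $W$ blocks none of its proper subsets. We call $W$ \emph{effective} if it is free and the links that are intact under it satisfy $\psi_d\le M/m$. Put $\Delta_0=m^{22r}$, so that $\Delta=\Delta_0^{r+3}$.

\begin{lemma}\label{lem:greedy}
For every free set $S$, there is $T\subseteq V$ such that $S\cup T$ is effective and every ball of radius $8$ in $G(\N)$ contains at most $\Delta_0$ vertices of $T$.
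\end{lemma}

\begin{proof}
We start with $W=S$ and enlarge $W$ in steps, keeping it free, until it is effective. The set $T$ consists of the added vertices.

\emph{One step.} If $W$ is not effective, then the intact links satisfy $|B_i(w)||B_j(w)|>M/m$ for some $w$ and $i+j=d$. Choose $u\in B_i(w)$ and $v\in B_j(w)$ uniformly and independently. Then choose a uniformly random walk from $u$ to $v$ of length at most $d$ that uses only intact links. Take a grid sample of such walks.

One of the two sets $B_i(w)$, $B_j(w)$ has more than $m$ elements, so $u=v$ has probability at most $1/m$. With probability at least $1/2$, every sampled walk therefore contains a link. For each batch and each $k\le d$, list the $k$-th links of those walks in the batch that have one. This gives at most $8h$ lists. Suppose that all walks contain a link and all lists are clean. Then every vertex lies on at most $8h$ walks, and the pairs of consecutive vertices on the walks form a union of at most $8h$ clean matchings. This contradicts Lemmas~\ref{lem:tame} and~\ref{lem:grid}. So for some batch and some $k$, the list fails to be clean with probability at least $1/(16h)$.

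Call a set $Y$ \emph{admissible} if $1\le|Y|\le r$ and $W\cup Y$ is free. Say that $Y$ \emph{damages} a link $e$ if there is $e^*\in\min\N$ with
\[
Y\subseteq e^*,\qquad e^*\cap e\ne\emptyset,\qquad e^*\setminus(W\cup Y)\subsetneq e .
\]
In that case $e$ is not intact under $W\cup Y$.

We claim that if a list of intact links is not clean, then some link on it is damaged by an admissible set of vertices from earlier links. First, there are proper subsets $g_1,g_2,\dots$ of the listed links $e_1,e_2,\dots$ whose union is not free. If two listed links $e,e'$ share a vertex $z$, take $e\setminus\{z\}$ and $\{z\}$, and take $\emptyset$ for the others. If the links are disjoint, intersect each of them with an unlisted minimal nogood inside their union. Now let $l$ be least such that $W\cup g_1\cup\dots\cup g_l$ includes a minimal nogood $e^*$. Then $e^*$ meets $g_l$. The set $Y=e^*\setminus(W\cup g_l)$ is non-empty because $e_l$ is intact. It lies in $g_1\cup\dots\cup g_{l-1}$, so it is admissible, and it damages $e_l$. This proves the claim.

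Let $\theta$ be the maximum, over admissible $Y$, of the probability that $Y$ damages a link of the random walk. The walks of a batch are independent, and the earlier links of a list offer at most $(r\sigma^2)^r$ sets $Y$. Hence $1/(16h)\le\sigma^2(r\sigma^2)^r\theta$, which gives $\theta\ge m^{-r}$. We add to $W$ a set $Y$ that attains $\theta$. At least one link ceases to be intact, so the process terminates.

\emph{Counting the steps near a vertex.} Let $a(u,v)$ be the current number of walks from $u$ to $v$ of length at most $d$ that use only intact links. Give $(u,v)$ the potential $\ln(1+a(u,v))$. It is $O(\log N)$ and never increases. If $a(u,v)\ge1$ and a fraction $\phi$ of these walks is lost, the potential drops by at least $\phi/2$. Call $(u,v)$ \emph{affected} by a step if one of its walks contains a link damaged in the step. In each step, the total potential of the affected pairs drops by at least $(M/m)\,m^{-r}/2$.

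Fix $z\in V$ and consider a step that adds a vertex at distance at most $8$ from $z$. Every damaged link contains a vertex at distance at most $9$ from $z$, so all its vertices have distance at most $10$ from $z$. Links have length at most $r$. All affected pairs therefore lie in
\[
\bigcup_{i+j=d+20r}B_i(z)\times B_j(z),
\]
formed with all links of $\N$. By \eqref{eq:d}, this set has $O(m^{20r}M)$ elements. There are thus $O(m^{21r+1}\log N)$ such steps. Each adds at most $r$ vertices, and the total is at most $\Delta_0$.
\end{proof}

The set $T$ was chosen without regard to $I$. We now choose $S\subseteq I$ so that being free together with $S$ forces $T$ to be almost compatible with $I$. Let $\F$ be the family of non-empty subsets of $I$ that are contained in a minimal nogood. A set $W$ \emph{hits} $f\in\F$ if $f=e\setminus W$ for some $e\in\min\N$.

\begin{lemma}\label{lem:voter}
For all positive weights $\pi$ on $\F$, there is an effective set $W$ such that the sets hit by $W$ have total weight at most $\pi(\F)/m$, and every ball of radius $3$ contains $O(\Delta_0^{r+2})$ vertices of $W$.
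\end{lemma}

\begin{proof}
Let $\Lambda=\Delta_0^{r+2}$. The distance between two sets is the least distance between their elements. For $X\subseteq V$, let $\pi_k(X)$ be the total weight of the members of $\F$ at distance at most $k$ from $X$. Put
\[
p(f)=\min\{1,\ \Lambda\,\pi(f)/\pi_6(f)\}.
\]
Take $r$ independent samples of $\F$, each containing every $f$ independently with probability $p(f)$. Let $S\subseteq I$ be the union of all sampled sets, and let $S_{-i}$ be the union of the sets in the samples other than the $i$-th. For $i\le r$ and $1\le|Y|\le r$, put
\[
\Bad(i,Y)=\{f\in\F\mid f\cup Y\subseteq e\subseteq f\cup Y\cup S_{-i}\text{ for some }e\in\min\N\}.
\]
With positive probability, both of the following hold.
\begin{enumerate}
\item[(a)] Every ball of radius $3$ contains at most $6r^2\Lambda$ vertices of $S$.
\item[(b)] Whenever $\sum_{f\in\Bad(i,Y)}p(f)\ge(r+1)\ln N$, sample $i$ contains a member of $\Bad(i,Y)$.
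\end{enumerate}
For (a), the members of $\F$ that meet a given ball have pairwise distance at most $6$, so their probabilities sum to at most $\Lambda$. By the Chernoff bound, more than $6r\Lambda$ of them are sampled with probability at most $2^{-6r\Lambda}$, and there are only $N$ balls. For (b), the family $\Bad(i,Y)$ is independent of sample $i$. So (b) fails for a given pair $(i,Y)$ with probability at most $N^{-r-1}$, and there are at most $rN^r$ pairs.

Fix such samples. The set $S$ is free because $S\subseteq I$. Let $T$ be given by Lemma~\ref{lem:greedy}, and put $W=S\cup T$. It only remains to bound the weight of the sets hit by $W$.

Let $f=e\setminus W$ be such a set, and put $Y=e\cap(T\setminus S)$. Then $Y\neq\emptyset$, since otherwise $e\subseteq I$. The set $e\cap S$ has fewer than $r$ elements and so lies in some $S_{-i}$. Thus $f\in\Bad(i,Y)$, where $Y\subseteq T$ is a clique of $G(\N)$.

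For any such pair $(i,Y)$, sample $i$ contains no member of $\Bad(i,Y)$, because $S\cup Y$ is free. So all members $f$ have $p(f)<1$, and by (b) these probabilities sum to less than $(r+1)\ln N$. For $y\in Y$, the set $f\cup\{y\}$ is a clique, so $\pi_6(f)\le\pi_7(\{y\})$. It follows that
\[
\pi(\Bad(i,Y))\le\frac{(r+1)\ln N}{\Lambda}\,\pi_7(\{y\}).
\]
Each $y\in T$ lies in at most $\Delta_0^r$ cliques $Y\subseteq T$ of size at most $r$. Each member of $\F$ is a clique, so at most $\Delta_0$ vertices of $T$ have distance at most $7$ from it. Hence $\sum_{y\in T}\pi_7(\{y\})\le\Delta_0\,\pi(\F)$. Altogether, the sets hit by $W$ have weight at most
\[
r\,\Delta_0^{r}\cdot\frac{(r+1)\ln N}{\Lambda}\cdot\Delta_0\,\pi(\F)\ \le\ \pi(\F)/m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Suppose that $\N=\N_j$ has been constructed and that $I$ is free in it. If $\Psi(\N)\le m^2$, we stop and put $\ell=j$. Every ball of radius $3$ then has at most $\psi_{3r}(\N)\le m^{3r+2}\le\Delta$ vertices, as required for $P_\ell=V$.

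Otherwise, we choose voters $W_1,\dots,W_t$ one after another by Lemma~\ref{lem:voter}. Each time, we give $f\in\F$ the weight $m^k$, where $k$ is the number of earlier voters that hit $f$. Put $\N_{j+1}=\N[W_1,\dots,W_t]$. Every ball of radius $3$ in $G(\N)$ contains $O(\Delta_0^{r+2})\le\Delta$ vertices of $P_j$.

\emph{The solution stays free.} The total weight is initially at most $N^r$, and each voter at most doubles it. In the end it is at most $2^tN^r<m^{rh+1}$. So each $f\in\F$ is hit by at most $rh$ voters. Let $g\subseteq I$ with $1\le|g|\le r$. A voter that blocks $g$ hits a non-empty subset of $g$, since the voter is free. Thus $g$ is blocked by at most $(2^r-1)rh<\tau_1$ voters, and $g\notin\N_{j+1}$.

\emph{The density drops.} By Lemma~\ref{lem:vote}, every link of $\N_{j+1}$ is either a link of $\N$ or a proper subset of one, which is then strictly shorter. In particular, no $\psi_k$ increases. Let $i+i'=d$ and $(u,v)\in B_i(w)\times B_{i'}(w)$ in $\N_{j+1}$, and take two walks that witness this. Together they have fewer than $2h$ links. If one of these is not a link of $\N$, then in $\N$ the pair $(u,v)$ lies in $B_{i-1}(w)\times B_{i'}(w)$ or in $B_i(w)\times B_{i'-1}(w)$. Otherwise, by Point~1 of Lemma~\ref{lem:vote}, each link fails to be intact under fewer than $\tau_r$ voters. Since $t=2h\tau_r$, there is a voter under which all of them are intact. The voters are effective, so with \eqref{eq:d} we obtain
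\[
\psi_d(\N_{j+1})\le 2\psi_{d-1}(\N)+t\,M/m\le(t+2)M/m\le\psi_d(\N)/\sqrt m .
\]
As $1\le\psi_d\le m^{2h}$, each value of $d$ is used in at most $4h$ rounds. There are fewer than $2h$ values, so we stop after fewer than $8h^2$ rounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tw}}

Put $\gamma=\lceil\Delta m^4\rceil$, and note that $(\gamma+1)^{10}=O(m^{560r^2})$. If the lemma fails, then $\Gamma$ has a grid minor with rows and columns numbered $0,\dots,\gamma$. We derive a contradiction to Lemma~\ref{lem:tame}.

Choose $i,i'\in\{1,\dots,\gamma\}$ uniformly and independently. Take a path inside row $i$ and column $i'$ from a fixed vertex of branch set $(i,0)$ to a fixed vertex of branch set $(0,i')$. The start and end of this random path are distinct and independent. Each vertex lies on it with probability at most $2/\gamma$.

\smallskip
\emph{Wires.} A link \emph{of layer $j$} is a link of $\N_j$ tagged with $j$. A \emph{wire} from $u$ to $v$ is a set of tagged links that contains a sequence $e_1,\dots,e_k$ in which $u\in e_1$, $v\in e_k$, and consecutive links intersect. Its \emph{support} is the set of pairs $(j,z)$ such that $z$ lies in one of its links of layer $j$. An inclusion-minimal wire is a sequence in which only consecutive links intersect, only $e_1$ contains $u$, and only $e_k$ contains $v$. For $u\neq v$, it yields a path from $u$ to $v$ with one edge inside each link.

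Let $U(j,w)$ be the set of pairs $(j,z)$ such that $z$ has distance at most $1$ from $w$ in $G(\N_j)$. For a random wire, let $L(j,w)$ be the expected number of elements of its support in $U(j,w)$.

Each edge of the above path stems from some $j$ and some end $p\in P_j$. Replace it by at most two links of layer $j$ that connect $p$ to the other end. All their vertices have distance at most $2$ from $p$ in $G(\N_j)$. They can thus contribute to $L(j,w)$ only if $p$ has distance at most $3$ from $w$, and by Lemma~\ref{lem:sparse} there are at most $\Delta$ such $p$. Each of them is incident with at most two edges of the path. We obtain a random wire with $L(j,w)\le8r\Delta/\gamma$ for all $j,w$.

Among all random wires with the same joint distribution of start and end, choose one that minimises $\sum_{j,w}L(j,w)^h$. The minimum exists by compactness. We may assume that only inclusion-minimal wires occur, since removing links increases no $L(j,w)$. Comparing with the wire just constructed gives
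\[
L(j,w)\le\bigl((\ell+1)N\bigr)^{1/h}\cdot 8r\Delta/\gamma\le m^{-2}\qquad\text{for all }j,w .
\]
Define
\[
\lambda(j,z)=\sum_{w\,:\,(j,z)\in U(j,w)}L(j,w)^{h-1},
\]
and let the \emph{cost} of a wire be the sum of $\lambda$ over its support. Moving probability from one wire to another changes the objective at a rate of $h$ times the difference of their costs. So every wire of positive probability is a cheapest wire between its start and end. Also, $\lambda$ is positive on its support.

Take a grid sample of these wires. For a given batch and a given set $U(j,w)$, the probability that the supports of $2h$ wires of the batch meet $U(j,w)$ is at most $(\sigma^2m^{-2})^{2h}\le N^{-2}$. There are $O(N)$ such events. We can thus fix a sample in which
\begin{equation}\label{eq:few}
\text{every $U(j,w)$ meets the supports of at most $8h$ wires.}
\end{equation}
Let $F$ be the union of the paths that the sampled wires yield. Every vertex lies on at most $8h(\ell+1)$ of them, so $\tw(F)>m^{1/6}$ by Lemma~\ref{lem:grid}. It remains to split the sampled links of each layer into $80r^2h+1$ clean lists. Then $F$ is a union of at most $c_0$ clean matchings, contrary to Lemma~\ref{lem:tame}.

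\smallskip
\emph{Splitting a layer.} Fix $j$ and write $\lambda(z)$ for $\lambda(j,z)$. Form a digraph whose nodes are the occurrences of links of layer $j$ on the sampled wires. It has an arc from $e'$ to another node $e$ if
\begin{enumerate}
\item[(i)] $e$ and $e'$ intersect, or
\item[(ii)] there are a link $e^*$ of $\N_j$ and vertices $z\in e\cap e^*$ and $z'\in e'\cap e^*$ such that $\lambda(z)\ge\lambda(z')$, and $\lambda(z')\ge\lambda(x)$ for all $x\in e^*\setminus e$.
\end{enumerate}
A set of nodes with no arc between them is clean. Indeed, its links are disjoint by (i). Any other minimal nogood $e^*$ in their union lies in none of them. Choose $z\in e^*$ with $\lambda(z)$ largest, and let $e$ be the node containing it. Then choose $z'\in e^*\setminus e$ with $\lambda(z')$ largest, and let $e'$ be the node containing it. This gives an arc of type (ii).

We bound the out-degree of a node $e'$. A vertex lies in at most two links of a minimal wire, so by \eqref{eq:few} there are at most $16rh$ arcs of type (i). For type (ii), fix $z'\in e'$. Every target of an arc that uses $z'$ contains a vertex at distance at most $1$ from $z'$. By \eqref{eq:few}, these targets lie on at most $8h$ wires. We claim that each wire carries at most $4r$ of them.

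Suppose that $f_1,\dots,f_k$ with $k>4r$ are such targets, in their order along one wire. Let $e^*_i$ and $z_i\in f_i$ be the witnesses from (ii). Delete all links that lie strictly between $f_1$ and $f_k$, and insert $e^*_1$ and $e^*_k$ in layer $j$. Both contain $z'$, so the result is a wire with the same start and end.

For $3\le i\le k-2$, the vertex $z_i$ lies only in $f_i$ and possibly in one link next to it, and these links are deleted. The deletion thus removes at least $(k-4)/2>2r-2$ pairs from the support, each of cost at least $\lambda(z')$. The insertion adds only pairs $(j,x)$ with $x\in e_1^*\setminus f_1$ or $x\in e_k^*\setminus f_k$. These are at most $2r-2$ pairs, each of cost at most $\lambda(z')$. Since $\lambda(z')>0$, the new wire is cheaper, which is impossible. This proves the claim.

Every out-degree is therefore at most $16rh+r\cdot8h\cdot4r\le40r^2h$. Every subgraph of the underlying undirected graph then has a vertex of degree at most $80r^2h$, so the graph has a proper colouring with $80r^2h+1$ colours. The colour classes are the required clean lists. \qed

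\end{document}
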